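# Worst-case Random Scan Mixing Times under a One-sweep Minorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose one sweep of a $d$-component Metropolis-Hastings sampler satisfies a uniform minorization condition with constant $\epsilon$. A standard argument bounds the total variation mixing time of the random scan with selection probabilities $r_i$ by a multiple of $d/(\epsilon r_1\cdots r_d)$. We study how far this can be improved. If $d\ge3$, no $r_i$ exceeds $1/2$, and $\epsilon$ is below a fixed power of $\min r_i$, the worst case is within universal constants of $1/(\epsilon r_1\cdots r_d)$. For Gibbs updates with equal selection probabilities and $1/2\le\epsilon<1$, the worst case is of order $d^2\{1+\Theta((1-\epsilon)d)\}^d$. For these samplers, polynomial mixing is therefore guaranteed exactly when $1-\epsilon=O(d^{-2}\log d)$. For fixed $\epsilon<1$, geometrically decreasing selection probabilities reduce the worst case from $d^de^{O(d)}$ to at most $e^{O(d)}$, but no choice makes it polynomial. The lower bounds use strictly positive targets on large finite spaces.

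# 1 Introduction

Let $\pi$ be a probability density on $\mathsf X=\mathsf X_1\times\cdots\times\mathsf X_d$, and let $P_i$ be a Metropolis-Hastings update of the $i$th component. The updates may be combined by composition, $P_{comp}=P_1\cdots P_d$, or by simple mixing (random scan), $P_{mix}=\sum_i r_iP_i$. Suppose one sweep satisfies

$$P_{comp}(x,\cdot)\ge\epsilon Q(\cdot)\qquad\text{for all }x\in\mathsf X, \tag{1}$$

where $Q$ is a probability measure. Neath and Jones (2009, Theorem 2) showed that $P_{mix}$ is then within $(1-\epsilon r_1\cdots r_d)^n$ of stationarity in total variation after $nd$ steps. The argument goes back to Roberts and Rosenthal (1997, Proposition 3.2); see also Johnson et al. (2013) and Łatuszyński et al. (2013). It waits for the indices $1,\ldots,d$ to be drawn consecutively, so with equal probabilities it uses only a fraction $d^{-d}$ of the index sequences. Neath and Jones note that equal probabilities optimize their bound, and they warn that it may not describe the chain itself.

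Later work suggests that the bound is very wasteful. The separations between scans in Roberts and Rosenthal (2016) and He et al. (2016) are polynomial in $d$. Spectral gaps have been compared by Chlebicka et al. (2025), Gaitonde and Mossel (2024) and Kwon et al. (2026). On that scale, random scan Gibbs costs at most twice as much as a deterministic scan (Kwon, 2026). For Gibbs samplers on finite spaces, Gaitonde and Mossel also compare mixing times, up to a polynomial and a factor $\log(1/\min_x\pi(x))$. Holroyd (2011) showed that inserting an update can increase the distance to stationarity. None of these results says what (1) by itself guarantees in total variation.

To state the question precisely, let

$$t_{mix}=\min\Big\{t:\ \sup_x\|P_{mix}^t(x,\cdot)-\pi\|\le1/4\Big\}.$$

Let $T_{MH}(r,\epsilon)$ be the supremum of $t_{mix}$ over all state spaces, targets and updates satisfying (1) for some $Q$. Let $T_G(r,\epsilon)$ be the supremum over Gibbs samplers only. Write $r_*=\min r_i$, and let $\bar r=(1/d,\ldots,1/d)$.

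We prove that

$$T_{MH}(r,\epsilon)\asymp\frac1{\epsilon r_1\cdots r_d}\qquad\text{if } d\ge3,\ \ \max r_i\le\tfrac12,\ \ \epsilon\le r_*^{50}.$$

In this range the bound of Neath and Jones can be improved by a factor of order $d$ and no more. For Gibbs samplers we prove that, with a universal constant $c>0$,

$$cd^2(1+c\eta d)^d\le T_G(\bar r,1-\eta)\le14d^2(1+6\eta d)^d\qquad\text{if }0<\eta\le\tfrac12.$$

Thus one sweep can come within $0.01$ of the target from every starting point while the random scan needs $d^de^{-O(d)}$ steps. We also show that, for fixed $\epsilon$ and large $d$, equal selection probabilities are far from optimal in the worst case.

Section 2 states the results and proves the upper bounds. Section 3 constructs the two examples behind the lower bounds. Two calculations are deferred to the appendices.

# 2 Convergence rates under simple mixing

Throughout, $d\ge2$, all $r_i$ are positive, and the $\mathsf X_i$ are standard Borel spaces. The target has a strictly positive density, with finite marginal densities, with respect to a product of $\sigma$-finite measures. Each $P_i$ is reversible with respect to every full conditional of component $i$. On a finite space, any such kernel is a Metropolis-Hastings update with itself as proposal.

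Write $[n]=\{1,\ldots,n\}$, $x_{[k]}=(x_1,\ldots,x_k)$ and $x^{[k]}=(x_k,\ldots,x_d)$. Let $Q_k$ be the law of $x_{[k]}$ under $Q$.

## 2.1 Basic technique: relative entropy

Call $1-\|\mu-\nu\|$ the *overlap* of $\mu$ and $\nu$. It is jointly concave, and it cannot decrease when the same kernel is applied to both measures. If any two $L$-step laws of $P_{mix}$ have overlap at least $\kappa$, then

$$t_{mix}\le L\lceil\kappa^{-1}\log4\rceil. \tag{2}$$

Let $D(\cdot\|\cdot)$ denote relative entropy. Part (b) below is a form of the inequality of Bretagnolle and Huber (1979).

**Lemma 1.** *(a) Under (1), for every $k$ and every value $z$ of $x^{[k+1]}$, the conditional law $\pi(\cdot|z)$ of $x_{[k]}$ satisfies $\pi(\cdot|z)\ge\epsilon Q_k$. Hence $D(Q_k\|\pi(\cdot|z))\le\log(1/\epsilon)$.*

*(b) If $D(Q\|\mu)\le h$ and $D(Q\|\nu)\le h$, then $\mu$ and $\nu$ have overlap at least $e^{-2h}/2$.*

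*Proof.* (a) The first $k$ components do not change after the $k$th update of a sweep. So from any start, their law under $P_1\cdots P_k$ dominates $\epsilon Q_k$. This kernel fixes $z$ and preserves $\pi(\cdot|z)$.

(b) In terms of densities, Jensen's inequality under $Q$ gives $\int\sqrt{\mu\nu}\ge e^{-h}$. By Cauchy-Schwarz, $(\int\sqrt{\mu\nu})^2\le2\int\min(\mu,\nu)$. □

We bound relative entropies by constructing a *comparison process* that starts at $x$ and ends with law $Q$. The *cost* of a step is the relative entropy of its transition with respect to the sampler's transition, averaged under the comparison process. By the chain rule, the total cost bounds the relative entropy of $Q$ with respect to the sampler's final law.

## 2.2 General variable-at-a-time updates

**Theorem 1.** *For all $r$ and $\epsilon$, $T_{MH}(r,\epsilon)\le5/(\epsilon r_1\cdots r_d)$. If $d\ge3$, $\max r_i\le1/2$ and $\epsilon\le r_*^{50}$, then*

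$$T_{MH}(r,\epsilon)\ge\frac1{600\,\epsilon r_1\cdots r_d}.$$

*Proof.* Drive two copies of the chain by the same indices. Occurrences of the consecutive word $1,\ldots,d$ cannot overlap, and they form a renewal process with mean spacing $1/(r_1\cdots r_d)$. At each occurrence, (1) lets us merge the copies with probability $\epsilon$. The mean coupling time is therefore at most $1/(\epsilon r_1\cdots r_d)$, and Markov's inequality gives the upper bound. The lower bound is proved in Section 3.2. □

When $\epsilon$ is not small, a different choice of $r$ gives a much better guarantee.

**Theorem 2.** *Let $r_k=2^{-k}$ for $k<d$, and let $r_d=2^{1-d}$. Then $T_{MH}(r,\epsilon)\le8(8/\epsilon^2)^d$.*

*Proof.* Put $\sigma_k=r_1+\cdots+r_k$ and $K_k=\sigma_k^{-1}\sum_{i\le k}r_iP_i$. We first show that, for all $x$ and all integers $m_k\ge0$,

$$D\Big(Q\,\Big\|\,P_1K_1^{2m_1}P_2\cdots K_{d-1}^{2m_{d-1}}P_d(x,\cdot)\Big)\le d\log(1/\epsilon). \tag{3}$$

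In the comparison process, replace $P_k$ by a draw of component $k$ from its $Q$-conditional given the first $k-1$ components. Replace each run $K_k^{2m_k}$ by a transition of the first $k$ components that preserves $Q_k$. The $d$ steps of the first kind have total cost $D(Q\|P_{comp}(x,\cdot))\le\log(1/\epsilon)$.

For a run we use Bayes reversal, the classical case of the recovery map of Petz (1986). Let $\varpi=\pi(\cdot|x^{[k+1]})$, $K=K_k^{m_k}$ and $f=dQ_k/d\varpi$. Move from $y$ through $w$ to $y'$ according to the joint law

$$\varpi(dw)K(w,dy)K(w,dy')\,\frac{f(y)f(y')}{Kf(w)}.$$

Both $y$ and $y'$ have law $Q_k$. By reversibility, this joint law has density $f(y')/Kf(w)$ with respect to $Q_k(dy)K(y,dw)K(w,dy')$. The cost is thus $D(Q_k\|\varpi)-D(Q_kK\|\varpi)\le\log(1/\epsilon)$. This proves (3).

Now consider the event that the first index is $1$ and that, for each $k<d$, the first occurrence of $k$ is followed by an even number of indices from $[k]$ and then by $k+1$. Its probability is

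$$r_1\prod_{k<d}\frac{r_{k+1}}{1-\sigma_k^2}\ge2\cdot4^{-d}.$$

Given this event, the mean time to reach index $d$ is at most $1+\sum_{k<d}(1-\sigma_k)^{-1}\le2^d$. So the time is at most $L=2^{d+1}$ with conditional probability at least $1/2$. Given also the run lengths, the kernel is the one in (3). By Lemma 1(b), we may apply (2) with $\kappa=\frac12(\epsilon^2/4)^d$. □

## 2.3 Gibbs updates

For Gibbs samplers, each additional update has a bounded cost, wherever it is inserted.

**Lemma 2.** *Suppose a Gibbs sampler satisfies (1). If $i_1,\ldots,i_m$ contains $1,\ldots,d$ as a subsequence, then for every $x$,*

$$D\big(Q\,\|\,P_{i_1}\cdots P_{i_m}(x,\cdot)\big)\le m\log(1/\epsilon).$$

*Proof.* At a given step, let $k$ be the largest integer such that $1,\ldots,k$ is a subsequence of the indices so far, including the current index $j$. We arrange that, after the step, the first $k$ components $y$ have law $Q_k$ and are independent of the remaining components $z$.

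Suppose $j\le k$. By induction, $y_{-j}$ has its $Q_k$-marginal law and is independent of $z$. Draw $y_j$ from $Q_k(\cdot|y_{-j})$. Given $z$, the cost is one term in the chain rule for $D(Q_k\|\pi(\cdot|z))$, so it is at most $\log(1/\epsilon)$.

Suppose $j>k$. Draw $z_j$ from $\pi(\cdot|z_{-j})$, ignoring $y$. Given $z_{-j}$, consider the relative entropy of $Q_k(dy)\pi(dz_j|z_{-j})$ with respect to $\pi(dy,dz_j|z_{-j})$. Conditioning first on $y$ shows that it is at least the cost of the step. Conditioning first on $z_j$ shows that it is an average of the numbers $D(Q_k\|\pi(\cdot|z))$, so it is at most $\log(1/\epsilon)$. □

**Theorem 3.** *There is a universal constant $c>0$ such that, for all $d\ge2$ and $0<\eta\le1/2$,*

$$cd^2(1+c\eta d)^d\le T_G(\bar r,1-\eta)\le14d^2(1+6\eta d)^d.$$

*Proof.* Put $\epsilon=1-\eta$, and let $\tau$ be the first time that the indices contain $1,\ldots,d$ as a subsequence. It is a sum of $d$ independent geometric variables of mean $d$. Hence $E\tau=d^2$ and

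$$E\epsilon^{2\tau}=\{1+(\epsilon^{-2}-1)d\}^{-d}\ge(1+6\eta d)^{-d}.$$

Take $L=2d^2$ and condition on the indices. By Lemmas 1 and 2, any two $L$-step laws have overlap at least

$$\tfrac12E[\epsilon^{2\tau};\tau\le L]\ge\tfrac12E[\epsilon^{2\tau}]\Pr(\tau\le L)\ge\tfrac14E\epsilon^{2\tau}.$$

The first inequality holds because two decreasing functions of $\tau$ are positively correlated. Now (2) gives the upper bound.

The lower bound is Proposition 1 in Section 3.1 when $d\ge12$. For smaller $d$ it holds after decreasing $c$. □

The first corollary follows directly from Theorems 1 and 3 and monotonicity in $\epsilon$.

**Corollary 1.** *For a sequence $\eta_d\in(0,1/2]$, $T_G(\bar r,1-\eta_d)$ is bounded by a polynomial in $d$ if and only if $\eta_d=O(d^{-2}\log d)$. For fixed $\epsilon\in(0,1)$, both $\log T_G(\bar r,\epsilon)$ and $\log T_{MH}(\bar r,\epsilon)$ equal $d\log d+O(d)$.*

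**Corollary 2.** *Fix $\epsilon\in(0,1)$. For all sufficiently large $d$ and every $r$, $T_G(r,\epsilon)\ge\exp(\frac15\sqrt{d\log d})$.*

*Proof.* Put $h=\sqrt{d\log d}$. If $r_*\le e^{-h}$, put a fair coin in the least often selected component and make the others singletons. Then $t_{mix}\ge1/(2r_*)$.

Otherwise, some $d'\ge d/(2h)$ of the $r_i$ lie within a factor of two of one another. Apply Proposition 1 to these components with $\eta=\min(1-\epsilon,1/2)$, and make the others singletons. Then $\log t_{mix}\ge d'\log(c\eta d')+O(1)\ge(1/4-o(1))h$. □

*Remark* 1. For fixed $\epsilon$, a gap remains between Corollary 2 and Theorem 2, so we do not determine the worst case under the best choice of $r$. We also do not determine the constant multiplying $\eta d$ in Theorem 3. The exponent $50$ in Theorem 1 has not been optimized.

*Remark* 2. The examples below have very large component spaces and very small atoms. For Gibbs samplers with fixed $\epsilon$, small atoms are unavoidable by Gaitonde and Mossel (2024, Theorem 1.2). The examples use state-dependent proposals, so they give no lower bound for the component-wise independence sampler.

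# 3 Examples

## 3.1 A Gibbs sampler

**Proposition 1.** *Let $d\ge12$ and $0<\eta\le1/2$. Suppose $\max r_i\le2r_*$ and $\sum r_i\le1$, where the chain stays put with the remaining probability. There is a strictly positive target on a finite product space whose Gibbs sampler satisfies (1) with $\epsilon=1-\eta$ and has $t_{mix}\ge cd^2(1+c\eta d)^d$.*

As in the "sequence of dependencies" example of He et al. (2016), a row of cells must be filled from left to right. Here, however, a cell updated out of turn may copy the first component, which blocks progress and allows filled cells to be erased. A sweep begins by redrawing the first component, so it usually escapes this trap.

### 3.1.1 The target

Put $n=d-3$. We choose an integer $M$ first, then $\Lambda$ large, then $N$ large. In sweep order, the components are a *key* $a\in[N]$, then $n$ *cells*, then two *hands* $u_1,u_2\in\{0,\ldots,M\}$.

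A cell holds a star, a blank or a *ticket*. A ticket in cell $j$ consists of a rank in $[M]$, a date in $\{0,\ldots,M\}$, a subset of $[n]$, and a key $b_j\in[N]$. Stars and blanks have rank $0$. The *form* of a cell is its content with the key omitted.

For a given state, let $I$ be the set of starred cells and $s=|I|$. Let $k\ge0$ be maximal with $[k]\subseteq I$, and let $m$ be the number of nonblank cells. The current date is $\omega=\max(u_1,u_2)$ if $|u_1-u_2|=1$, and $\omega=0$ otherwise.

A ticket in cell $j$ *leads* if $j>k+1$, its date is $\omega$, its subset is $I$, and its rank exceeds the largest rank among the other cells by exactly one. At most one ticket leads. Let $\ell$ be its rank, with $\ell=0$ if there is none. With $A=(M+2)n$, define

$$R=\begin{cases}\Lambda^{A\omega+(M+1)k+\ell},&k<n,\\ \Lambda^{A(M+1)},&k=n,\end{cases}\qquad
S_j=\begin{cases}\eta R,&\text{cell $j$ holds a leading ticket},\\ \Lambda^{A\omega-m},&\text{cell $j$ holds another ticket},\\0,&\text{otherwise}.\end{cases}$$

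These depend only on the forms and the hands. A ticket that does not lead has $S_j\le R/\Lambda$. For $k<n$, every exponent belonging to a later date exceeds every exponent belonging to an earlier one. The target is

$$\pi(x)\propto N^{-\#\text{tickets}}\Big(R+N\sum_jS_j\,1\{b_j=a\}\Big).$$

The joint law of the forms and hands is proportional to $R+\sum_jS_j$. So the set $F=\{k=n\}$ has $\pi(F)\to1$ as $\Lambda\to\infty$, uniformly in $N$.

An update of the key copies $b_j$ with probability $S_j/(R+\sum_iS_i)$, and otherwise draws uniformly from $[N]$. An update of cell $j$ chooses a form with probability proportional to

$$R+S_j+N\sum_{h\ne j}S_h\,1\{b_h=a\}, \tag{4}$$

evaluated at that form. If the form is a ticket, its key copies $a$ with probability $S_j$ divided by (4), and otherwise is uniform on $[N]$.

### 3.1.2 One sweep

Let $Q$ be uniform on $F$. Fix $x$, and fix $y\in F$ with key $a$. Once all cells are starred, the hands are drawn uniformly.

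Suppose no ticket of $x$ carries $a$. The first update draws $a$ with probability at least $N^{-1}(1+\eta+n/\Lambda)^{-1}$. If cells $1,\ldots,j-1$ are starred, a star in cell $j$ makes $R$ at least $\Lambda$ times larger than any other form does. By (4), the star is chosen with probability $1-O(1/\Lambda)$, uniformly in $N$. Since $(1+\eta)^{-1}>1-\eta$, we obtain $P_{comp}(x,y)\ge(1-\eta)Q(y)$ for large $\Lambda$.

Suppose instead that some ticket of $x$ carries $a$, and let $h$ be the last such cell. The first update draws $a$ with probability bounded below independently of $N$. The same is true of starring each cell $j<h$, because all the weights (4) are then of order $N$. Cells $j\ge h$ behave as in the first case. So $P_{comp}(x,y)$ is bounded below independently of $N$, while $Q(y)\to0$. This proves (1).

### 3.1.3 Simple mixing

Start with all cells blank and $(u_1,u_2)=(0,1)$. Consider states in which $k<n$, $|u_1-u_2|=1$, all ranks and hands are below $M$, and the ticket keys are distinct. We distinguish three phases of such states:

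- *free*: no ticket carries $a$;
- *caught*: the ticket in a cell $h$ carries $a$ and leads;
- *stale*: the ticket in a cell $h>k+1$ carries $a$ and has date less than $\omega$.

Put $p=\eta/(1+\eta)$. As $N\to\infty$ and then $\Lambda\to\infty$, the updates from these states converge uniformly in total variation to the following rules. In the limit, a uniformly drawn key differs from all keys present.

1. *The key.* If a ticket leads, the state becomes caught with probability $p$. Otherwise it becomes free.
2. *A hand.* It moves to one more than the other hand. Updating the higher hand changes nothing. Updating the lower hand increases $\omega$ by one, which turns a caught state into a stale one and preserves the other two phases.
3. *Cell $j$, when the state is free or $j=h$.* The weight (4) is $R+S_j$. If $j\le k+1$, the cell is starred; this case occurs only in a free state. If $j>k+1$, the cell takes the unique form that makes it lead, since this maximizes $\ell$ and leaves $k$ unchanged. The state is then caught with probability $p$ and free otherwise.
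4. *Cell $j\ne h$, when the state is caught.* The weight is dominated by $NS_h$, so the new form keeps $h$ in the lead. The state stays caught and $I$ is unchanged.
5. *Cell $j\ne h$, when the state is stale.* The weight is dominated by $N\Lambda^{A\omega-m}$, so the cell becomes blank. The state stays stale.

The largest rank or hand grows by at most one per step. So these rules apply for $M-2$ steps, or until $F$ is reached. We take $\Lambda$ and $N$ so large that $\pi(F)\ge7/8$ and the sampler can be coupled with these rules over that period with failure probability at most $1/8$.

Put $b=p/90$. Appendix A gives an integer $1\le s_*\le n$ and an increasing function $g$ on $\{0,\ldots,s_*\}$, with $g(0)=0$ and $g(s_*)\ge cd(1+c\eta d)^d$, such that

$$g(s+1)-g(s)\le1+b(n-s-1)g(s),\qquad0\le s<s_*, \tag{5}$$

$$s\{g(s)-g(s-1)\}\ge g(s)/2,\qquad1\le s<s_*. \tag{6}$$

Neither depends on $M$, $\Lambda$ or $N$. Let $V$ equal $g(s)$ in a free state, $\frac{44}{45}g(s)$ in a caught state and $\frac89g(s)$ in a stale state. We bound its expected increment under the limiting rules when $s<s_*$.

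In a free state, only cell $k+1$ can increase $V$, and there are at least $n-s-1$ later cells. By (5), the expected increment is at most

$$2r_*\{g(s+1)-g(s)\}-r_*(n-s-1)\,p\,g(s)/45\le2r_*.$$

In a caught state, only the key and cell $h$ can increase $V$, and the lower hand decreases it. The expected increment is at most

$$4r_*\,g(s)/45-r_*\cdot4g(s)/45=0.$$

In a stale state, again only the key and cell $h$ can increase $V$, and each star can be erased. By (6), which is not needed when $s=0$, the expected increment is at most

$$4r_*\,g(s)/9-\tfrac89r_*\,s\{g(s)-g(s-1)\}\le0.$$

Initially $V=0$. When $s$ first equals $s_*$, the state is free and $V=g(s_*)$. Since $r_*\le1/d$, optional stopping shows that this happens by time $t$ with probability at most $2t/\{dg(s_*)\}$.

Take $t=\lfloor dg(s_*)/8\rfloor$ and $M=t+2$. The sampler is then in $F$ at time $t$ with probability at most $3/8$. Thus $t_{mix}\ge dg(s_*)/8$, which proves Proposition 1 after adjusting $c$. □

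## 3.2 A Metropolis-Hastings sampler

We now prove the lower bound in Theorem 1. The first $n=d-1$ components form a *core*, in which a sweep draws a key and copies it from left to right. The last component checks that the copying is complete and records the keys it has already seen. Set

$$\delta=r_*^{21},\qquad\lambda=\delta/d^2,\qquad\alpha=\frac{4\epsilon}{\delta\lambda},\qquad M=\Big\lfloor\frac1{600\,\epsilon r_1\cdots r_d}\Big\rfloor,\qquad W=100M.$$

Since $r_*\le1/d\le1/3$, we have $\alpha\le1$. We will choose $N$ large and then $\Lambda$ large.

### 3.2.1 The core

Component $i\le n$ is a pair $z_i=(a_i,f_i)$, consisting of a key in $[N]$ and a flag in $\{0,1\}$. A *type* is a set $J\subseteq[n]$ containing $1$, together with flags on $J$. The type of $z$ consists of $J=\{i:a_i=a_1\}$ and the flags of $z$ on $J$.

The *live* type $\mathsf L_k$ has $J=[k]$ and all flags zero. For $k<n$, draw an edge with label $k+1$ from $\mathsf L_k$ to $\mathsf L_{k+1}$. For each label $j\in[n]$ that does not yet meet $\mathsf L_k$, draw an edge with label $j$ from $\mathsf L_k$ to a *dead* type. This type has $J=[k]\cup\{j\}$, with flag one at $j$ only. The dead types so obtained are distinct, so each type meets at most one edge with a given label. An edge with label $j$ acts on states by overwriting $z_j$ with the key $a_1$ and the flag that its endpoint prescribes.

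Give each live type weight $\lambda$ and each dead type weight $\lambda/\delta$. These weights total less than one, and we share the remainder equally among the other types. Denote the weight of type $\theta$ by $\lambda_\theta$.

Let $q$ be a law on $[N]$ with $1/(2N)\le q\le W/N$. We define the core target $\rho$ by a finite version of the dead leaves model of Matheron (1968). Draw an i.i.d. sequence of layers, each having a type drawn from $(\lambda_\theta)$ and an independent key drawn from $q$. Component $i$ takes its key and flag from the first layer whose set $J$ contains $i$. Let $\nu_\theta$ be the law of $z$ given that the first layer has type $\theta$. Then $\rho=\sum_\theta\lambda_\theta\nu_\theta$, and an edge from $\theta$ to $\theta'$ maps $\nu_\theta$ to $\nu_{\theta'}$.

The *pattern* of $z$ consists of its flags and the equalities among its keys. Summing over the possible partitions of $[n]$ into visible parts of layers gives

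$$\rho(z)=\{C(z)+O(1/N)\}\prod_{a\in\operatorname{keys}(z)}q(a), \tag{7}$$

where $C(z)>0$ depends only on the pattern. The same expansion holds for $\nu_\theta(z)$, with leading coefficient zero unless $z$ has type $\theta$. In particular, $\lambda_\theta\nu_\theta(z)/\rho(z)\to1$ when $z$ has type $\theta$.

We specify $P_j$ by a symmetric flow, which is the sum of the following terms.

- For each edge from $\theta$ with label $j$, a flow $(1-3\delta)\lambda\nu_\theta(z)$ in each direction between $z$ and its image.
- If $j=1$, for each $z$ and $a$, a flow $\delta\lambda\rho(z)q(a)$ in each direction between $z$ and the state obtained by setting $z_1=(a,0)$.
- The flow $\delta\lambda\rho(z)G_j(z,z')$, where $G_j$ is the Gibbs update for $\rho$.

The total flow out of $z$ is at most

$$(1-3\delta)\rho(z)+2\delta\lambda\rho(z)+\delta\lambda\nu_{\mathsf L_1}(z)\le\rho(z).$$

Dividing by $\rho(z)$ and placing the remainder on the diagonal defines a reversible kernel $P_j$.

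Let $\bar a$ be the state whose components all equal $(a,0)$. For large $N$,

$$P_1\cdots P_n(z,\bar a)\ge\tfrac12\delta\lambda q(a)\qquad\text{for all }z\text{ and }a. \tag{8}$$

To see this, suppose first that $a$ does not occur in $z_2,\ldots,z_n$. The first update sets $z_1=(a,0)$ with probability at least $\delta\lambda q(a)$. Each later update follows the next live edge with probability at least $1-3\delta-o(1)$. If $a$ does occur in $z_2,\ldots,z_n$, then by (7) the Gibbs terms give every required step a probability bounded below independently of $N$. Since $q(a)\to0$, (8) follows in this case too.

The following lemma is proved in Appendix B.

**Lemma 3.** *Let $q$ be uniform and $N$ sufficiently large. Start the core in any state of type $\mathsf L_n$. Draw indices from $r$, applying the corresponding updates, and stop at the first index $d$. The probability that every one of the $n$ components changes its key at least once is at most $18\delta r_1\cdots r_n$.*

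### 3.2.2 The last component

The last component is either $\star$ or a set $B\subseteq[N]$ with $|B|\le nM$. Let $q_\star$ be uniform. Let $q_B$ be proportional to $W$ on $B$ and to $1$ elsewhere. Write $\rho_\star$ and $\rho_B$ for the corresponding core targets, and define

$$\pi(z,B)\propto\Lambda^{|B|}\rho_B(z),\qquad\pi(z,\star)\propto\Lambda^{nM+1}\rho_\star(z).$$

The first $n$ updates use the core kernels for the current value of the last component.

Define a kernel $U$ on the last component as follows. It leaves $\star$ fixed. If $z=\bar a$, it moves $B$ to $\star$ with probability $\alpha$ when $a\notin B$, and with probability $\alpha/W$ when $a\in B$. In all remaining cases it replaces $B$ by $B\cup\operatorname{keys}(z)$, or stays put if that set is too large.

Let $P_d$ be the Metropolis-Hastings update whose proposal is $U$ with probability $1-\Lambda^{-1/2}$ and uniform otherwise. Every nontrivial move of $U$ raises the exponent of $\Lambda$, so it is accepted when $\Lambda$ is large. Thus $P_d\ge(1-\Lambda^{-1/2})U$. Also $\pi(x_d=\star)\to1$ as $\Lambda\to\infty$.

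The factors $W$ in $q_B$ and $U$ cancel. By (8), for large $N$ and $\Lambda$,

$$P_{comp}(x,(\bar a,\star))\ge\frac{\delta\lambda\alpha}{4N}=\frac\epsilon N\qquad\text{for all }x\text{ and }a.$$

Hence (1) holds with $Q$ uniform on the states $(\bar a,\star)$.

### 3.2.3 Simple mixing

By (7) and the definition of the flows, a core transition probability equals $C+O(1/N)$ if the move introduces no new key. It equals $\{C+O(1/N)\}q(a)$ if the move introduces a new key $a$. In both cases, $C\ge0$ depends only on the joint pattern of the two states. So the core kernels for $q_B$ and $q_\star$ differ by $O(1/N)$ in total variation, uniformly in $B$ and in the state.

Over $M$ steps, and with arbitrarily small error, we may therefore use $q_\star$ throughout and replace $P_d$ by $U$. Start this simplified process with $B=\emptyset$ and $z\sim\rho_\star$. Its core is stationary, and the limit on $|B|$ is never binding. For large $N$, the core has type $\mathsf L_n$ with probability at most $2\lambda$.

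The first update of component $d$ produces $\star$ with probability at most $2\lambda$. Keys already in $B$ contribute at most $M/W=0.01$ over the whole run. Any other entry to $\star$ requires a core of type $\mathsf L_n$ whose key was absent at the preceding update of component $d$.

Reverse time between these two updates. The kernel $\sum_{i\le n}r_iP_i$ is $\rho_\star$-reversible, so the reversed core is the stopped process of Lemma 3. It must lose its initial key from all $n$ components. Such an entry to $\star$ therefore has probability at most

$$r_d\cdot2\lambda\cdot18\delta r_1\cdots r_n\cdot\alpha=144\,\epsilon r_1\cdots r_d$$

at any given step, and at most $0.24$ over $M$ steps.

For large $N$ and $\Lambda$, the sampler thus has $x_d=\star$ at time $M$ with probability at most $0.3$, while $\pi(x_d=\star)\ge0.9$. It follows that $t_{mix}>M$, which completes the proof of Theorem 1. □

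# A Construction of the function $g$

Recall that $n=d-3\ge9$ and $\eta/135\le b\le1$.

Suppose first that $b(n-1)\ge1$. Take $s_*=n$, and define $g$ by $g(0)=0$ and equality in (5). Then (6) is equivalent to

$$(2s-1)\{1+b(n-s)g(s-1)\}\ge g(s-1).$$

This holds because $(2s-1)(n-s)\ge n-1$ for $1\le s\le n-1$.

Put $\xi=b(n-2)/e$, so that $1/(2e)\le\xi\le d$. Convexity of $x\mapsto\log(1+be^x)$ and the inequality $m!\ge(m/e)^m$ give

$$g(n)\ge\prod_{i=1}^{n-2}(1+bi)\ge(1+\xi)^{d-5}\ge\frac{(13/12)^d}{(1+d)^5}\,(1+\xi/2)^d\ge cd(1+c\eta d)^d.$$

Suppose now that $b(n-1)<1$. Take $s_*=\lfloor n/2\rfloor$, $\beta=1+bn/2\le2$ and $g(s)=\sum_{i=0}^{s-1}\beta^i$. Then (5) holds because $n-s-1\ge n/2$ for $s<s_*$, and (6) holds because $g$ is convex. By the arithmetic-geometric mean inequality and $d\ge12$,

$$g(s_*)\ge s_*\beta^{(s_*-1)/2}\ge s_*\beta^{d/8}\ge s_*(1+bn/32)^d\ge cd(1+c\eta d)^d.$$

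# B Proof of Lemma 3

Call an update of component $j$ from a live type *ordinary* if it preserves $a_1$ and reaches the type at the other end of the edge with label $j$. Call an update from any other type ordinary if it leaves the state unchanged. All other updates are *exceptional*.

By (7) and the definition of the flows, the following bounds hold for large $N$. Any update is exceptional with probability at most $4\delta$. An update of component $1$ changes $a_1$ with probability at most $2\delta$ from type $\mathsf L_1$, and at most $3\delta\lambda$ from any other type. The mean time to stopping is at most $1/r_*$, so from any state an exceptional step occurs before stopping with probability at most $\gamma=4\delta/r_*$.

Divide the path into segments, each ending with an exceptional step or with stopping. Until a segment ends, the type performs a nearest-neighbor walk on the live types, and it is frozen once it is not live.

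From $\mathsf L_j$, the probability of reaching $\mathsf L_{j-1}$ by ordinary steps is at most $r_j/(1-r_{j+1})$. Indeed, on each visit to $\mathsf L_j$ the walk must either step down, or step up and later return. Similarly, the probability of reaching $\mathsf L_j$ from $\mathsf L_{j-1}$ is at most $r_j/(1-r_{j-1})$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $\prod_i(1-r_i)\ge1/4$. To cross all the live edges with labels in an interval $I$, the walk must travel from one end of them to the other. This has probability at most $4\prod_{j\in I}r_j$.

For a segment, let $\Phi$ be the product of $1/r_j$ over the components $j$ that change during it. These components are contained in the interval of live labels crossed, together with at most two more: one for a step to a dead type and one for the exceptional step. There are at most $d^2$ intervals, including the empty one. Summing over them and using the strong Markov property gives, from any starting state,

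$$E\Phi\le H,\qquad E[\Phi;\text{ the segment ends exceptionally}]\le\gamma H,\qquad H:=4r_*^{-4}. \tag{9}$$

If the exceptional step is required to change $a_1$ from a type other than $\mathsf L_1$, the same argument replaces $\gamma$ by $\gamma'=3\delta\lambda/r_*$.

On the event in the lemma, the product of the variables $\Phi$ over all segments is at least $1/(r_1\cdots r_n)$. Also $a_1$ changes, so there is at least one exceptional step. We consider three cases.

*There are at least two exceptional steps.* By (9) and Markov's inequality, the probability is at most

$$r_1\cdots r_n\,H\sum_{m\ge2}(\gamma H)^m\le2048\,\delta^2r_*^{-14}\,r_1\cdots r_n\le\delta r_1\cdots r_n.$$

*There is exactly one, and it changes $a_1$ from a type other than $\mathsf L_1$.* The probability is at most $\gamma'H^2r_1\cdots r_n\le\delta r_1\cdots r_n$.

*There is exactly one, and it changes $a_1$ from type $\mathsf L_1$.* The first segment must reach $\mathsf L_1$, which has probability at most $4r_2\cdots r_n$. It then makes at most $1/(1-r_2)\le2$ visits there in expectation. At each visit, $a_1$ changes with probability at most $2\delta r_1$. This case contributes at most $16\delta r_1\cdots r_n$.

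Adding the three bounds proves the lemma. □

# References

Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:119–137.

Chlebicka, I., Łatuszyński, K., and Miasojedow, B. (2025). Solidarity of Gibbs samplers: the spectral gap. *The Annals of Applied Probability*, 35.

Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

He, B., De Sa, C., Mitliagkas, I., and Ré, C. (2016). Scan order in Gibbs sampling: Models in which it matters and bounds on how much. *Advances in Neural Information Processing Systems*, 29.

Holroyd, A. E. (2011). Some circumstances where extra updates can delay mixing. arXiv:1101.4690.

Johnson, A. A., Jones, G. L., and Neath, R. C. (2013). Component-wise Markov chain Monte Carlo: Uniform and geometric ergodicity under mixing and composition. *Statistical Science*, 28:360–375.

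Kwon, Y. (2026). Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121.

Kwon, Y., Jones, G., and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

Łatuszyński, K., Roberts, G. O., and Rosenthal, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *The Annals of Applied Probability*, 23:66–98.

Matheron, G. (1968). Schéma booléen séquentiel de partition aléatoire. Technical report, Centre de Morphologie Mathématique, Fontainebleau.

Neath, R. C. and Jones, G. L. (2009). Variable-at-a-time implementations of Metropolis-Hastings. arXiv:0903.0664v1.

Petz, D. (1986). Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. *Communications in Mathematical Physics*, 105:123–131.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability*, 2:13–25.

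Roberts, G. O. and Rosenthal, J. S. (2016). Surprising convergence properties of some simple Gibbs samplers under various scans. *International Journal of Statistics and Probability*, 5:51–60.
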